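\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[bookmarks=false]{hyperref}
\allowdisplaybreaks[4]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Var}{Var}
\newcommand{\PX}{\mathsf{X}}
\newcommand{\PZ}{\mathsf{Z}}
\newcommand{\PJ}{\mathsf{J}}
\newcommand{\id}{\mathbb{I}}

\begin{document}

\title{The capacity region of degraded classical-quantum broadcast channels with binary input and symmetric qubit outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the capacity region of every degraded classical-quantum broadcast channel with binary input, any finite number of receivers, and symmetric qubit outputs, meaning that each receiver obtains one of two qubit states with equal spectra. Superposition coding with binary auxiliary variables is optimal, so for two receivers the Marton-Gelfand-Pinsker region of Hirche and Morgan is tight on this class. The class contains all binary-input broadcast channels in which each receiver obtains pure states, including binary phase-shift keying and on-off keying over a pure-loss optical network. The converse rests on a sharp quantum version of Mrs.\ Gerber's lemma for these channels, valid for every block length and arbitrarily correlated classical inputs.
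\end{abstract}

\section{Introduction}

A coding theorem tells us that certain communication rates can be reached. To know the \emph{capacity} we also need a converse, showing that no code does better. With several receivers the answer is a region of rates, and for quantum receivers very few such regions are known.

The broadcast channel, introduced by Cover \cite{C72}, has one sender and several receivers. It is called degraded if the receivers can be ordered so that each can simulate the output of the next. For classical degraded channels superposition coding \cite{C72,B73} is optimal. This was first shown for binary symmetric channels by Wyner \cite{W73}, using the entropy inequality of Wyner and Ziv known as Mrs.\ Gerber's lemma \cite{WZ73}. Bergmans \cite{B74} treated Gaussian channels and Gallager \cite{G74} all discrete ones. Without degradedness the standard inner bound is that of Marton, Gelfand and Pinsker \cite{M79,GP80}, which was recently shown not to be tight in general \cite{HLL26}.

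These coding schemes carry over to channels with classical input and quantum outputs \cite{YHD11,SW12,RSW14}. In particular, Hirche and Morgan \cite{HM15} used polar codes to achieve the Marton-Gelfand-Pinsker region for binary-input classical-quantum channels. This raises the question of when their region is the capacity region. The first case to understand is that of two non-orthogonal pure states at each receiver. It describes a laser with binary modulation followed by a beam splitter, the broadcast version of the optical channel studied in \cite{GW12}.

To our knowledge even this case has remained open. Gallager's converse puts the past outputs of a receiver into an auxiliary variable. Yard, Hayden and Devetak \cite{YHD11} observed that this variable is now a quantum system, whereas the code needs a classical one. They asked whether the resulting outer bound is achievable, and whether it remains valid with a classical variable. The difficulty disappears if the states of the stronger receiver commute \cite{YHD11}, or if the degrading map measures its input \cite{WDW17}. Neither holds when both receivers obtain distinct non-orthogonal pure states. Nor can a single-letter answer be taken for granted. The private information of classical-quantum wiretap channels is non-additive already for binary input and a pure-state receiver \cite{TBR20}, and strong data processing constants of the quantum relative entropy do not tensorize \cite{C26}.

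Two recent entropy inequalities are the closest to what is needed. The entropy photon-number inequality \cite{O26} completes the converse of Guha, Shapiro and Erkmen \cite{GSE07} for the pure-loss broadcast channel with unrestricted modulation. It is saturated by thermal states, which a binary alphabet of coherent states cannot produce. Beigi and Mehrabi \cite{BM26} proved a sharp output entropy bound for tensor powers of a family of unital qubit channels, including a Mrs.\ Gerber's lemma for the depolarizing channel. Their bound allows entangled inputs, and it overlaps with ours when the degrading map lies in their family. Unital maps never lower the entropy, however, so they cannot describe loss of a pure-state signal. The quantum Mrs.\ Gerber's lemma studied by Hirche and Reeb \cite{HR18} is a different statement, concerning the sum of two bits with quantum side information.

Here we prove a sharp Mrs.\ Gerber's lemma for every degraded pair of binary-input symmetric qubit channels (Theorem \ref{thm:mgl}). From it we obtain the capacity region of every degraded broadcast channel built from such channels, with any number of receivers, an optional constraint on the weight of the codewords, and a strong converse for maximal error (Theorem \ref{thm:cap}). On this class the two-receiver region of \cite{HM15} is optimal, and the outer bound of \cite{YHD11} does hold with a classical variable. With a quantum variable that bound is not achievable in general (Section \ref{sec:pure}).

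The proof uses no auxiliary variable built from past outputs. As in proofs of entropy power inequalities \cite{S59,KS14} and in the estimation-theoretic converse for the Gaussian broadcast channel \cite{GWSV11}, we differentiate the entropy along a path of channels. We write the derivative as an average over pairs of eigenvalues and then as an integral of quadratic minimization problems, in the tradition of \cite{P86,K86}. The new step is Proposition \ref{prop:comp}, which compares these problems at two signal strengths, one input word at a time.

Section \ref{sec:not} fixes the model and collects elementary facts. Section \ref{sec:mgl} proves the entropy inequality, Section \ref{sec:bc} derives the capacity region, and Section \ref{sec:con} concludes.

\section{Notation and definitions}\label{sec:not}

Logarithms are natural, $H$ is the von Neumann entropy and $h$ is the binary entropy. The input alphabet is $\{+1,-1\}$, and the \emph{weight} of a word $x^n$ is the number of its letters equal to $-1$. A classical-quantum channel $W$ assigns a state $W(x)$ to each input $x$. We write
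\begin{equation}
S_W(q)=H\big((1-q)W(+1)+qW(-1)\big).
\end{equation}
A channel $W'$ is a \emph{degraded version} of $W$ if $W'(x)=\mathcal D(W(x))$ for both $x$ and some completely positive trace-preserving map $\mathcal D$.

A broadcast channel $x\mapsto\rho_x^{B_1\cdots B_K}$ has marginal channels $W_k(x)=\rho_x^{B_k}$. It is \emph{degraded} if each $W_{k+1}$ is a degraded version of $W_k$. A code of length $n$ and rates $(R_1,\dots,R_K)$ has message sets of sizes $\lceil e^{nR_k}\rceil$, a codeword $x^n(m_1,\dots,m_K)$ for each tuple of messages, and a measurement on each $B_k^n$ that estimates $m_k$. An error occurs if any estimate is wrong. The rates are \emph{achievable} if the error probability, averaged over the messages, can be made to vanish as $n\to\infty$. The \emph{capacity region} is the closure of the set of achievable rates.

We quote three results from coding theory.
\begin{itemize}
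\item[(F1)] If codewords are drawn with i.i.d.\ letters at a rate below the Holevo information of the letter distribution, there is a decoding measurement, depending on the codebook, whose expected average error tends to zero \cite{H98,SW97}; see \cite[Prop.~1]{YHD11}.
\item[(F2)] If a random state $\rho$ and a random operator $0\le\Lambda\le\id$ satisfy $\mathbb E\tr\Lambda\rho\ge1-\epsilon$, then $\mathbb E\|\sqrt\Lambda\rho\sqrt\Lambda-\rho\|_1\le\sqrt{8\epsilon}$ \cite[Lemma~2]{YHD11}.
\item[(F3)] Let $M$ be uniform, let $M'$ be independent of $M$, and send $x^n(M,M')$ through $n$ uses of a classical-quantum channel. If one measurement returns $m$ with probability at least $1-\epsilon>0$ for every $(m,m')$, then $H(M)\le I(M;B^n)+c\sqrt n$, where $c$ depends only on $\epsilon$ and the output dimension \cite[Thm.~3]{CDR19}.
\end{itemize}
Fact (F3) is used only for the strong converse.

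\subsection{Symmetric qubit channels}

We call $W$ a \emph{symmetric qubit channel} if its two states are supported on a common two-dimensional space and have the same spectrum. Let $\PX,\PZ$ be the real Pauli matrices and put $\PJ=\PZ\PX$, which is antisymmetric and orthogonal. The two Bloch vectors of $W$ have equal length, so their sum and difference are orthogonal. In a suitable basis $W$ therefore equals
\begin{equation}\label{eq:W}
W_{\alpha,\beta}(x)=\tfrac12\big(\id+x\sqrt\alpha\,\PX+\sqrt{1-\beta}\,\PZ\big),
\end{equation}
with $0\le\alpha\le\beta\le1$. Conjugation by $\PZ$ exchanges the two states. The case $\beta=1$ is the classical binary symmetric channel, and for $\alpha=0$ the output does not depend on the input.

The case $\alpha=\beta=s$ is the pure-state channel with real unit vectors
\begin{equation}
\psi_x^s=\Big(\sqrt{\tfrac{1+f}2},\ x\sqrt{\tfrac{1-f}2}\Big)^{T},\qquad f=\sqrt{1-s}.
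\end{equation}
They satisfy $\langle\psi^s_{-x},\psi^s_x\rangle=f$ and $\langle\psi^s_{-x},\PJ\psi^s_x\rangle=x\sqrt s$. For $\psi=\psi_x^s$ the vectors $\PX\psi$ and $\PZ\psi$ are orthonormal, and
\begin{equation}\label{eq:frame}
\psi=x\sqrt s\,\PX\psi+f\PZ\psi,\qquad
\PJ\psi=x\sqrt s\,\PZ\psi-f\PX\psi .
\end{equation}
The first identity is the eigenvalue equation for \eqref{eq:W}, and the second follows on applying $\PJ$. We abbreviate $\psi^s_{x^n}=\bigotimes_i\psi^s_{x_i}$.

For $\beta>0$, the channel $W_{\alpha,\beta}$ is the pure-state channel $W_{\beta,\beta}$ preceded by a classical flip of probability $(1-\sqrt{\alpha/\beta})/2$. The following criterion is a special case of that of Alberti and Uhlmann \cite{AU80}.

\begin{lemma}\label{lem:deg}
Let $\alpha>0$. Then $W_{\alpha',\beta'}$ is a degraded version of $W_{\alpha,\beta}$ if and only if
\begin{equation}\label{eq:deg}
\alpha'=\eta\alpha,\qquad\beta'=\eta\beta+\gamma
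\end{equation}
for some $\eta\in[0,1]$ and $\gamma\ge0$.
\end{lemma}

\begin{proof}
Suppose a degrading map exists. Contraction of the trace norm gives $\alpha'\le\alpha$. For real $m$, the matrix $\frac{1+m}2W_{\alpha,\beta}(+1)+\frac{1-m}2W_{\alpha,\beta}(-1)$ is positive semidefinite exactly when $\alpha m^2\le\beta$. Applying the map at $m^2=\beta/\alpha$ gives $\alpha'\beta/\alpha\le\beta'$.

Conversely, choose unit vectors $e_{\pm1}$ with $\langle e_{-1},e_{+1}\rangle\sqrt{1-\eta\beta}=\sqrt{1-\beta}$. Then $\psi_x^\beta\mapsto\psi_x^{\eta\beta}\otimes e_x$ is an isometry. Discarding the second factor turns $W_{\alpha,\beta}$ into $W_{\eta\alpha,\eta\beta}$. Applying $\PX$ with a suitable probability then raises the second parameter to $\beta'$ and leaves the first unchanged.
\end{proof}

\subsection{The entropy of a qubit}

A qubit state $\rho$ has entropy $E(4\det\rho)$, where
\begin{equation}
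E(\tau)=h\Big(\frac{1-\sqrt{1-\tau}}2\Big),\qquad0\le\tau\le1,
\end{equation}
is the function familiar from Wootters' formula \cite{W98}. It increases continuously and strictly from $0$ to $\ln2$. In particular,
\begin{equation}\label{eq:SW}
S_{W_{\alpha,\beta}}(q)=E\big(\beta-\alpha(1-2q)^2\big).
\end{equation}
For $0<\tau\le1$ and $r^2=1-\tau$, differentiation gives
\begin{equation}\label{eq:Eprime}
E'(\tau)=\frac{\artanh r}{2r}=\frac12\int_0^1\frac{du}{1-u^2+u^2\tau},
\end{equation}
with $E'(1)=1/2$. Thus $E$ is concave.

\begin{lemma}\label{lem:jensen}
Let $\pi$ be a finitely supported probability measure on $(0,1]$, and let $T\in(0,1]$ satisfy $\int E\,d\pi\le E(T)$. Then
\[
\int E'\,d\pi\ge E'(T),\qquad\int\tau E'(\tau)\,d\pi\le TE'(T).
\]
\end{lemma}

\begin{proof}
Put $\ell=1/(2E')$. By \eqref{eq:Eprime} and the Cauchy-Schwarz inequality, $\ell(\tau)$ is the minimum of $\int_0^1(1-u^2+u^2\tau)w(u)^2du$ over real functions $w$ with $\int_0^1w=1$. Hence $\ell$ is positive, increasing and concave, with $\ell(1)=1$.

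The derivative of $E'$ with respect to $E$ is $E''/E'=-(\ln\ell)'$. It is nonpositive and nondecreasing, so $E'$ is a convex nonincreasing function of $E$.

The derivative of $\tau E'$ with respect to $E$ is, by the first expression in \eqref{eq:Eprime},
\[
1+\frac{\tau E''(\tau)}{E'(\tau)}=\frac12+\frac{\ell(1)-\ell(\tau)}{2(1-\tau)}.
\]
This is positive, and it is nonincreasing because $\ell$ is concave. So $\tau E'$ is a concave increasing function of $E$. Both claims follow from Jensen's inequality.
\end{proof}

\section{Mrs.\ Gerber's lemma for symmetric qubit channels}\label{sec:mgl}

The aim of this section is the following inequality.

\begin{theorem}\label{thm:mgl}
Let $W$ and $W'$ be binary-input symmetric qubit channels, with $W'$ a degraded version of $W$. Let $V$ be a finite classical random variable and let $(V,X^n)$ have any joint distribution. Denote by $B^n$ and $C^n$ the outputs of $W^{\otimes n}$ and $W'^{\otimes n}$ on input $X^n$. Then, for every $q\in[0,1/2]$,
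\[
H(B^n|V)\ge nS_W(q)\ \Longrightarrow\ H(C^n|V)\ge nS_{W'}(q).
\]
\end{theorem}

Both inequalities are equalities when $V$ is constant and the letters are i.i.d.\ with $\Pr(X_i=-1)=q$. So the theorem is sharp for all $n$ and $q$. If $W$ is noiseless and $W'$ is classical, it is the lemma of Wyner and Ziv.

\subsection{Derivatives of the entropy}

Fix a distribution $P$ of full support on $\{\pm1\}^n$ and set
\begin{equation}
\rho_{\alpha,\beta}=\sum_{x^n}P(x^n)\bigotimes_{i=1}^nW_{\alpha,\beta}(x_i).
\end{equation}
For $0<\alpha\le\beta<1$, absorbing the classical flips into the input gives
\begin{equation}\label{eq:mix}
\rho_{\alpha,\beta}=\sum_{x^n}\tilde P(x^n)\,\psi^\beta_{x^n}(\psi^\beta_{x^n})^T,
\end{equation}
where $\tilde P$ again has full support. The vectors $\psi^\beta_{x^n}$ form a basis, so this real matrix is positive definite.

Let $\rho$ be any real positive definite state of $n$ qubits. Choose a real orthonormal eigenbasis with eigenvalues $\lambda_a$, and write $M_{ab}$ for matrix entries in this basis. Put
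\[
r_{ab}=\frac{\lambda_a-\lambda_b}{\lambda_a+\lambda_b},\qquad
\tau_{ab}=1-r_{ab}^2=\frac{4\lambda_a\lambda_b}{(\lambda_a+\lambda_b)^2}.
\]
With $\PJ_i$ denoting $\PJ$ on qubit $i$, define
\begin{equation}\label{eq:pi}
\pi_i[\rho]=\sum_{a,b}\frac{\lambda_a+\lambda_b}2\,(\PJ_i)_{ab}^2\;\delta_{\tau_{ab}} .
\end{equation}
Since $\PJ_i$ is orthogonal, this is a probability measure on $(0,1]$. For a product state it is the point mass at four times the determinant of the $i$th factor. The next lemma shows that, as far as first derivatives are concerned, qubit $i$ behaves as if it had a random value of $\tau$ drawn from $\pi_i$.

\begin{lemma}\label{lem:der}
Let $0<\alpha\le\beta<1$ and $\pi_i=\pi_i[\rho_{\alpha,\beta}]$. Then
\begin{align}
\partial_\beta H(\rho_{\alpha,\beta})&=\sum_i\int E'(\tau)\,d\pi_i,\label{eq:d1}\\
(\alpha\partial_\alpha+\beta\partial_\beta)H(\rho_{\alpha,\beta})&=\sum_i\int\tau E'(\tau)\,d\pi_i.\label{eq:d2}
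\end{align}
\end{lemma}

\begin{proof}
Write $\rho=\rho_{\alpha,\beta}$ and $f=\sqrt{1-\beta}$. As $\rho$ is positive definite, its entropy is smooth near $(\alpha,\beta)$, also when $\alpha=\beta$, and $dH=-\tr(d\rho\,\ln\rho)$. For either input, $W=W_{\alpha,\beta}(x)$ satisfies
\begin{equation}\label{eq:dW}
\begin{split}
\partial_\beta W&=-\frac1{4f^2}(W-\PX W\PX),\\
(\alpha\partial_\alpha+\beta\partial_\beta)W&=\frac14(W-\PJ W\PJ^T)+\partial_\beta W.
\end{split}
\end{equation}
By linearity the same identities hold for $\rho$, with the conjugation terms summed over the qubits.

If $O$ is orthogonal and $O^T=\pm O$, then by \eqref{eq:Eprime}
\begin{align}
&\tr\big[(\rho-O\rho O^T)\ln\rho\big]=\frac12\sum_{a,b}O_{ab}^2(\lambda_a-\lambda_b)\ln\frac{\lambda_a}{\lambda_b}\notag\\
&\qquad=2\sum_{a,b}O_{ab}^2(\lambda_a+\lambda_b)\,r_{ab}^2E'(\tau_{ab}).\label{eq:O}
\end{align}
For $O=\PJ_i$ this equals $4\int(1-\tau)E'(\tau)\,d\pi_i$.

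To treat $O=\PX_i$, note that \eqref{eq:frame} gives $(\PX+f\PJ)\psi_x^\beta=x\sqrt\beta\,\psi_x^\beta$. By \eqref{eq:mix}, the matrix $(\PX_i+f\PJ_i)\rho$ is therefore symmetric, so it equals $\rho(\PX_i-f\PJ_i)$. In entries this reads
\[
r_{ab}(\PX_i)_{ab}=f(\PJ_i)_{ab}.
\]
Hence for $O=\PX_i$ the expression \eqref{eq:O} equals $4f^2\int E'\,d\pi_i$. Combining the two values with \eqref{eq:dW} proves the lemma.
\end{proof}

\subsection{Comparison of two signal strengths}

In this subsection the states are pure. Let $0<s'<s<1$ and
\[
f=\sqrt{1-s},\qquad f'=\sqrt{1-s'},\qquad\kappa=\frac{f\sqrt{s'}}{f'\sqrt s}.
\]
Since $f<f'$, we have
\begin{equation}\label{eq:kappa}
\kappa\le1,\qquad s\kappa^2\le s',\qquad f^2\kappa^2\le f'^2 .
\end{equation}
For a real matrix $M$ and a real unit vector $\phi$, write $M^\pm=(M\pm M^T)/2$ and
\[
\langle M\rangle_\phi=\langle\phi,M\phi\rangle,\qquad
\Var_\phi M=\|M\phi\|^2-\langle M\rangle_\phi^2 .
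\]
Thus $\Var_\phi M$ is the squared norm of the part of $M\phi$ orthogonal to $\phi$, and $\langle M^-\rangle_\phi=0$. The first step is that the adjoint of the degrading map preserves means and contracts variances, whatever the number of qubits.

\begin{lemma}\label{lem:var}
For each $m\ge0$ there is a linear map $\Theta$ on real $2^m\times2^m$ matrices, with $\Theta(\id)=\id$ and $\Theta(M^T)=\Theta(M)^T$, that has the following property. For every word $y^m$, the vectors $\phi=\psi^s_{y^m}$ and $\phi'=\psi^{s'}_{y^m}$ satisfy
\begin{equation}\label{eq:var}
\langle\Theta(M)\rangle_\phi=\langle M\rangle_{\phi'},\quad
\Var_\phi\Theta(M)\le\kappa^2\Var_{\phi'}M.
\end{equation}
In particular $\|\Theta(M)\phi\|\le\|M\phi'\|$.
\end{lemma}

\begin{proof}
Choose real unit vectors $e_{\pm1}$ with inner product $f/f'$, and let $\Omega$ be the real isometry $\psi_y^s\mapsto\psi_y^{s'}\otimes e_y$. Set
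\[
\Theta(M)=(\Omega^{\otimes m})^T(M\otimes\id)\,\Omega^{\otimes m},
\]
where $\id$ acts on the $m$ second factors. This map is unital and commutes with transposition. With $\Omega_yu=\Omega^T(u\otimes e_y)$ we have
\[
\Theta(M)\phi=(\Omega_{y_1}\otimes\dots\otimes\Omega_{y_m})M\phi'.
\]
Clearly $\Omega_y\psi_y^{s'}=\psi_y^s$. The vector $\Omega_y\PJ\psi_y^{s'}$ has inner product $0$ with $\psi_y^s$ and inner product $y\sqrt{s'}f/f'$ with $\psi^s_{-y}$. It therefore equals $\kappa\PJ\psi_y^s$.

So $\bigotimes_j\Omega_{y_j}$ carries the orthonormal product basis built from the vectors $\psi^{s'}_{y_j},\PJ\psi^{s'}_{y_j}$ to the corresponding basis for $s$, with one factor $\kappa$ for each $\PJ$. It sends $\phi'$ to $\phi$, and it maps the orthogonal complement of $\phi'$ into that of $\phi$ with norm at most $\kappa$. This proves \eqref{eq:var}.
\end{proof}

\begin{proposition}\label{prop:comp}
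Write $\pi_i^s=\pi_i[\rho_{s,s}]$. For $0<s'<s<1$, every $i$ and every $c>0$,
\begin{equation}\label{eq:comp}
\int\frac{\tau}{\tau+cs}\,d\pi_i^{s}\le\int\frac{\tau}{\tau+cs'}\,d\pi_i^{s'}.
\end{equation}
\end{proposition}

\begin{proof}
We may take $i=1$.

\emph{Step 1: a variational formula.} We claim that the left side of \eqref{eq:comp} is the minimum, over all real $2^n\times2^n$ matrices $A$, of
\begin{equation}\label{eq:cost}
\sum_{x^n}P(x^n)\Big[\|(A^--\PJ_1)\psi^s_{x^n}\|^2+\frac1{cs}\|A\psi^s_{x^n}\|^2\Big].
\end{equation}
Indeed, in the eigenbasis of $\rho_{s,s}$ we have $\sum_{x^n}P(x^n)\|M\psi^s_{x^n}\|^2=\sum_{a,b}M_{ab}^2\lambda_b$. The diagonal entries of $A$ should be zero, and the problem splits over unordered pairs $a\ne b$. Given $(A^-)_{ab}=w$, the least value of $A_{ab}^2\lambda_b+A_{ba}^2\lambda_a$ is $(\lambda_a+\lambda_b)\tau_{ab}w^2$. The pair thus contributes $\lambda_a+\lambda_b$ times
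\[
\min_w\Big[\big(w-(\PJ_1)_{ab}\big)^2+\frac{\tau_{ab}}{cs}w^2\Big]
=(\PJ_1)_{ab}^2\,\frac{\tau_{ab}}{\tau_{ab}+cs}.
\]
Summing over the pairs proves the claim. The same formula holds for $s'$.

It now suffices to construct, for each real matrix $A'$, a real matrix $A$ such that for every word $x^n$
\begin{align}
\|A\psi^s_{x^n}\|^2/s&\le\|A'\psi^{s'}_{x^n}\|^2/s',\label{eq:goal1}\\
\|(A^--\PJ_1)\psi^s_{x^n}\|^2&\le\|(A'^--\PJ_1)\psi^{s'}_{x^n}\|^2.\label{eq:goal2}
\end{align}

\emph{Step 2: coordinates on the first qubit.} Every real $A$ can be written uniquely as
\begin{equation}\label{eq:A}
\begin{split}
A={}&(\PJ+f\PX)\otimes F_0+\sqrt s\,\PZ\otimes F_1\\
&+(\id-f\PZ)\otimes F_2+\sqrt s\,\PX\otimes F_3,
\end{split}
\end{equation}
with real matrices $F_0,\dots,F_3$ on the other $n-1$ qubits. Let $x=x_1$ and split $\psi^s_{x^n}=\psi\otimes\phi$ accordingly. By \eqref{eq:frame}, $(\PJ+f\PX)\psi=x\sqrt s\,\PZ\psi$ and $(\id-f\PZ)\psi=x\sqrt s\,\PX\psi$. Since $\PZ\psi$ and $\PX\psi$ are orthonormal,
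\begin{equation}\label{eq:n1}
\begin{split}
\|A(\psi\otimes\phi)\|^2/s={}&\|(xF_0+F_1)\phi\|^2\\
&+\|(xF_2+F_3)\phi\|^2.
\end{split}
\end{equation}
The antisymmetric part of \eqref{eq:A} is
\[
\begin{split}
A^-={}&\PJ\otimes F_0^++f\PX\otimes F_0^-+\sqrt s\,\PZ\otimes F_1^-\\
&+(\id-f\PZ)\otimes F_2^-+\sqrt s\,\PX\otimes F_3^-.
\end{split}
\]
Using \eqref{eq:frame} again, we find
\[
(A^--\PJ_1)(\psi\otimes\phi)=\sqrt s\,\PZ\psi\otimes G_x\phi+f\PX\psi\otimes L_x\phi,
\]
where
\begin{align*}
G_x&=x(F_0^+-\id)+F_1^-,\\
L_x&=\id-F_0^T+\frac{\sqrt s}{f}\,(xF_2^-+F_3^-).
\end{align*}
Antisymmetric matrices have mean zero, so $\langle G_x\rangle_\phi^2=\langle L_x\rangle_\phi^2=(1-\langle F_0\rangle_\phi)^2$. As $s+f^2=1$, it follows that
\begin{equation}\label{eq:n2}
\begin{split}
\|(A^--\PJ_1)(\psi\otimes\phi)\|^2={}&(1-\langle F_0\rangle_\phi)^2\\
&+s\Var_\phi G_x+f^2\Var_\phi L_x .
\end{split}
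\end{equation}

\emph{Step 3: the construction.} Expand $A'$ as in \eqref{eq:A} with $s',f'$ in place of $s,f$. This defines $F_j'$, $G_x'$ and $L_x'$, for which the primed versions of \eqref{eq:n1} and \eqref{eq:n2} hold. Take $\Theta$ from Lemma \ref{lem:var} with $m=n-1$, and define $A$ by \eqref{eq:A} with
\begin{align*}
F_0&=\Theta(F_0'),&F_1&=\Theta(F_1'),\\
F_2&=\kappa\Theta(F_2'),&F_3&=\kappa\Theta(F_3').
\end{align*}
Inequality \eqref{eq:goal1} follows from \eqref{eq:n1}, the bound $\|\Theta(M)\phi\|\le\|M\phi'\|$ and $\kappa\le1$.

For \eqref{eq:goal2}, recall that $\Theta$ is unital and commutes with transposition, and note that $\kappa\sqrt s/f=\sqrt{s'}/f'$. Hence $G_x=\Theta(G_x')$ and $L_x=\Theta(L_x')$. By \eqref{eq:var}, the right side of \eqref{eq:n2} is at most
\[
(1-\langle F_0'\rangle_{\phi'})^2+s\kappa^2\Var_{\phi'}G_x'+f^2\kappa^2\Var_{\phi'}L_x'.
\]
By \eqref{eq:kappa} and the primed version of \eqref{eq:n2}, this is at most the right side of \eqref{eq:goal2}.
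\end{proof}

Integrating the comparison shows that the measures that give the derivatives of the entropy also bound the entropy itself.

\begin{proposition}\label{prop:key}
For $0<\alpha\le\beta<1$,
\begin{equation}\label{eq:key}
H(\rho_{\alpha,\beta})\ge\sum_{i=1}^n\int E\,d\pi_i[\rho_{\alpha,\beta}].
\end{equation}
\end{proposition}

\begin{proof}
Both sides depend only on the state. By \eqref{eq:mix} we may replace $P$ by $\tilde P$ and assume $\alpha=\beta=s$. Equation \eqref{eq:Eprime} says that
\[
\tau E'(\tau)=\int_0^1\frac{\tau}{\tau+c_u}\,\frac{du}{2u^2},\qquad c_u=u^{-2}-1.
\]
For $0<t<1$, apply Proposition \ref{prop:comp} with $s'=ts$ and $c=c_u/(ts)$, and integrate over $u$. The result is
\[
\int t\tau E'(t\tau)\,d\pi_i^s\le\int\tau E'(\tau)\,d\pi_i^{ts}.
\]
Together with \eqref{eq:d2}, this gives
\begin{align*}
\frac d{dt}H(\rho_{ts,ts})&=\frac1t\sum_i\int\tau E'(\tau)\,d\pi_i^{ts}\\
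&\ge\frac d{dt}\sum_i\int E(t\tau)\,d\pi_i^s .
\end{align*}
The two differentiated functions are continuous on $[0,1]$. Both vanish at $t=0$, since $\rho_{0,0}$ is pure and $E(0)=0$. Their values at $t=1$ give \eqref{eq:key}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:mgl}}

Let $W=W_{\alpha,\beta}$ and $W'=W_{\alpha',\beta'}$. If $\alpha'=0$, the conclusion holds with equality. Otherwise $\alpha>0$, and \eqref{eq:deg} holds with $\eta>0$.

For $0\le a\le b\le1$, let $\rho^v_{a,b}$ be the output of $W_{a,b}^{\otimes n}$ given $V=v$. Define the continuous function $T(a,b)$ by
\[
nE\big(T(a,b)\big)=\sum_v\Pr(V=v)\,H(\rho^v_{a,b}).
\]
We will show that
\begin{equation}\label{eq:linear}
T(\alpha',\beta')\ge\eta\,T(\alpha,\beta)+\gamma .
\end{equation}
By continuity we may assume that every conditional distribution of $X^n$ has full support.

Let $0<a\le b<1$. The states $\rho^v_{a,b}$ are positive definite, and their entropies are at most $nE(b)$ by subadditivity. So $0<T<1$ and $T$ is differentiable. Consider the probability measure
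\[
\pi=\frac1n\sum_v\Pr(V=v)\sum_i\pi_i[\rho^v_{a,b}].
\]
Proposition \ref{prop:key} says that $\int E\,d\pi\le E(T)$. Lemmas \ref{lem:der} and \ref{lem:jensen} then give
\begin{align*}
E'(T)\,\partial_bT&=\int E'\,d\pi\ge E'(T),\\
E'(T)\,(a\partial_a+b\partial_b)T&=\int\tau E'(\tau)\,d\pi\le TE'(T).
\end{align*}
Thus $T(\alpha',b)-b$ is nondecreasing in $b\in[\alpha',1]$, and $T(t\alpha,t\beta)/t$ is nonincreasing in $t\in(0,1]$. The endpoints are included by continuity. Therefore
\[
T(\alpha',\beta')\ge T(\eta\alpha,\eta\beta)+\gamma\ge\eta\,T(\alpha,\beta)+\gamma,
\]
which is \eqref{eq:linear}.

By \eqref{eq:SW}, the hypothesis of the theorem is $T(\alpha,\beta)\ge\beta-\alpha(1-2q)^2$. Then \eqref{eq:deg} and \eqref{eq:linear} give $T(\alpha',\beta')\ge\beta'-\alpha'(1-2q)^2$, which is its conclusion.\hfill$\square$

\section{Broadcast channel}\label{sec:bc}

\subsection{Capacity region for private messages}

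\begin{theorem}\label{thm:cap}
Consider a degraded binary-input broadcast channel whose marginals $W_1,\dots,W_K$ are symmetric qubit channels, and write $S_k=S_{W_k}$. Let $0<p\le1/2$, and require every codeword to have weight at most $pn$. The capacity region is the set of nonnegative rates satisfying
\begin{equation}\label{eq:region}
R_k\le S_k(q_k)-S_k(q_{k-1}),\qquad k=1,\dots,K,
\end{equation}
for some $0=q_0\le q_1\le\dots\le q_K=p$. Without a weight constraint, the capacity region is this set for $p=1/2$. In either case, for any sequence of codes with fixed rates outside the region, the maximal error probability tends to one.
\end{theorem}

\begin{proof}
\emph{Achievability.} This is superposition coding with successive decoding \cite{B73,YHD11}, which we recall for $K$ layers. By continuity it suffices to treat $q_K<p$ and rates that are either zero or strictly below the bounds \eqref{eq:region}. Choose independent signs $U_1,\dots,U_K$ with
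\[
\mathbb E\,U_l=\frac{1-2q_l}{1-2q_{l-1}},
\]
so that $\Pr(U_1\cdots U_l=-1)=q_l$. For each $l$, draw an independent codebook of rate $R_l$ with i.i.d.\ letters distributed as $U_l$. The sender transmits the letterwise product of the $K$ selected words.

Receiver $k$ decodes the layers $l=K,K-1,\dots,k$ in this order. After decoding a layer, it removes that layer by applying $\PZ$ wherever the decoded word is $-1$. Suppose the layers above $l$ have been removed from the undisturbed output, and average over the codebooks below $l$. Layer $l$ is then seen through the memoryless channel
\[
u\mapsto(1-q_{l-1})W_k(u)+q_{l-1}W_k(-u).
\]
Its Holevo information is $S_k(q_l)-S_k(q_{l-1})$. By data processing and $k\le l$, this is at least $S_l(q_l)-S_l(q_{l-1})$. So (F1) gives a measurement for layer $l$ that does not depend on the lower codebooks and has vanishing expected error. By (F2), these measurements can be performed one after another with vanishing total error. A union bound covers all receivers.

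The transmitted word has weight above $pn$ with vanishing probability. We replace such words by $(+1,\dots,+1)$ and count them as errors. Some choice of codebooks then has vanishing average error.

\emph{Converse.} Take codes along an infinite sequence of lengths $n$, with either vanishing average error or maximal error at most some fixed $\epsilon<1$. Let $M_1,\dots,M_K$ be independent uniform messages and put $V_k=(M_{k+1},\dots,M_K)$. Fano's inequality and the Holevo bound in the first case, and (F3) in the second, give $nR_k\le I(M_k;B_k^n)+o(n)$. Since $M_k$ and $V_k$ are independent, this implies
\begin{equation}\label{eq:fano}
nR_k\le H(B_k^n|V_k)-H(B_k^n|V_{k-1})+o(n).
\end{equation}

Conditioning on $X^n$ shows that $H(B_k^n|V_k)\ge nS_k(0)$. The function $S_k$ is concave, nondecreasing on $[0,1/2]$ and maximal at $1/2$. So subadditivity gives $H(B_k^n|V_k)\le nS_k(p)$, with $p=1/2$ in the unconstrained case. We can therefore define $q_k\in[0,p]$ by
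\[
H(B_k^n|V_k)=nS_k(q_k).
\]
By \eqref{eq:SW}, $S_k$ is either strictly increasing on $[0,1/2]$ or constant. In the second case we choose $q_k=p$. Put $q_0=0$.

For $k\ge2$, apply Theorem \ref{thm:mgl} to the channels $W_{k-1}$ and $W_k$ with $V=V_{k-1}$. It gives
\begin{equation}\label{eq:usemgl}
H(B_k^n|V_{k-1})\ge nS_k(q_{k-1}).
\end{equation}
This also holds for $k=1$, because $V_0$ determines $X^n$. Conditioning reduces entropy, so \eqref{eq:usemgl} implies $S_k(q_k)\ge S_k(q_{k-1})$, and hence $q_k\ge q_{k-1}$. By \eqref{eq:fano} and \eqref{eq:usemgl}, the rates satisfy \eqref{eq:region} up to $o(1)$. Raising $q_K$ to $p$ only relaxes these bounds. Passing to a subsequence on which $(q_1,\dots,q_K)$ converges shows that the rates lie in the region.
\end{proof}

\subsection{Capacity region with common messages}

Suppose the sender also has a message of rate $R_0$ for all receivers. Theorem \ref{thm:cap} then holds with $R_K$ replaced by $R_0+R_K$. For achievability, every receiver already decodes layer $K$, which can carry both messages. For the converse, regard the two as a single message for receiver $K$.

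For $K=2$ and no weight constraint, the region is
\begin{equation}\label{eq:two}
\begin{split}
R_1&\le S_1(q)-S_1(0),\\
R_0+R_2&\le S_2(1/2)-S_2(q),
\end{split}
\end{equation}
with $q\in[0,1/2]$. These bounds are $I(X;B_1|U_2)$ and $I(U_2;B_2)$ for $X=U_1U_2$, with $U_2$ uniform and $\Pr(U_1=-1)=q$. The Marton-Gelfand-Pinsker region of \cite{HM15} contains them: take $U_2$ as its common auxiliary variable, $U_1$ as the variable of the first receiver, and a constant for the second. That region is thus the capacity region of every degraded two-receiver channel with binary input and symmetric qubit outputs.

\subsection{Pure states and optical signals}\label{sec:pure}

Any two pure states form a symmetric qubit channel, and by Lemma \ref{lem:deg} these channels are totally ordered by their overlaps. For pure states the assumptions of Theorem \ref{thm:cap} are therefore automatic. Substituting $v=4q(1-q)$ gives the following.

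\begin{corollary}\label{cor:pure}
Suppose receiver $k$ of a binary-input broadcast channel obtains one of two pure states with squared overlap $1-s_k$, where $s_1\ge\dots\ge s_K$. The capacity region consists of the nonnegative rates with
\[
R_k\le E(s_kv_k)-E(s_kv_{k-1}),\qquad k=1,\dots,K,
\]
for some $0=v_0\le v_1\le\dots\le v_K=1$. If the weight is limited to $pn$ with $0<p\le1/2$, then $v_K=4p(1-p)$ instead.
\end{corollary}

Suppose the sender emits a coherent state of amplitude $a_{+1}$ or $a_{-1}$, and a pure-loss network delivers a fraction $t_k$ of the power to receiver $k$. Then the corollary applies with
\[
s_k=1-\exp\big(-t_k|a_{+1}-a_{-1}|^2\big).
\]
Binary phase-shift keying with $N$ photons per pulse has $s_k=1-e^{-4t_kN}$. On-off keying with $N$ photons in an ``on'' pulse has $s_k=1-e^{-t_kN}$, and $p$ limits the duty cycle.

Finally we explain why the standard converse cannot give this result. The outer bound of \cite[Thm.~2]{YHD11} allows the rates $R_1=I(X;B_1|Q)$ and $R_2=I(Q;B_2)$, where $Q$ is the output of any further classical-quantum channel applied to $X$. Let $X$ be uniform and let this channel be pure with parameter $s_Q$. Then
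\begin{align*}
R_1&=E(s_1+s_Q-s_1s_Q)-E(s_Q),\\
R_2&=E(s_2)+E(s_Q)-E(s_2+s_Q-s_2s_Q).
\end{align*}
Fix $m>1$, put $s_1=s_Q=\delta$ and $s_2=\delta^m$, and let $\delta\to0$. As $\tau\to0$ we have $E(\tau)\sim\frac\tau4\ln\frac1\tau$ and $E'(\tau)\sim\frac14\ln\frac1\tau$. In units of the single-user capacities $E(s_k)$, the outer bound therefore contains points with
\[
\frac{R_1}{E(s_1)}+\frac{R_2}{E(s_2)}\longrightarrow2-\frac1m .
\]
On the capacity region, Corollary \ref{cor:pure} and the concavity of $E$ bound the same sum by
\[
\max_{0\le v\le1}\Big[\frac{E(\delta v)}{E(\delta)}+1-v\Big]\longrightarrow1 .
\]
Here the increasing functions $E(\delta v)/E(\delta)$ converge to $v$ pointwise, and hence uniformly. So the outer bound can overestimate the normalized sum rate by a factor arbitrarily close to two.

In that converse, $Q$ contains the past outputs of the stronger receiver, and it appears at full strength in the bounds for both receivers. Proposition \ref{prop:comp} instead uses the fact that the weaker receiver sees \emph{all} of its letters attenuated.

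\section{Conclusion}\label{sec:con}

We have proved a sharp Mrs.\ Gerber's lemma for degraded pairs of binary-input symmetric qubit channels, and used it to find the capacity region of the corresponding broadcast channels. This settles in particular the binary-input broadcast channel with pure states at each receiver, for any number of receivers. The proof uses both the symmetry and the dimension of the outputs. It does not cover qubit states with unequal spectra, mixed outputs of higher dimension such as coherent states in thermal noise, or larger constellations.

\begin{thebibliography}{99}

\bibitem{C72}
T.~M. Cover, ``Broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~18, no.~1, pp. 2--14, 1972.

\bibitem{B73}
P.~P. Bergmans, ``Random coding theorem for broadcast channels with degraded components,'' \emph{IEEE Trans. Inf. Theory}, vol.~19, no.~2, pp. 197--207, 1973.

\bibitem{W73}
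A.~D. Wyner, ``A theorem on the entropy of certain binary sequences and applications: Part II,'' \emph{IEEE Trans. Inf. Theory}, vol.~19, no.~6, pp. 772--777, 1973.

\bibitem{WZ73}
A.~D. Wyner and J.~Ziv, ``A theorem on the entropy of certain binary sequences and applications: Part I,'' \emph{IEEE Trans. Inf. Theory}, vol.~19, no.~6, pp. 769--772, 1973.

\bibitem{B74}
P.~P. Bergmans, ``A simple converse for broadcast channels with additive white Gaussian noise,'' \emph{IEEE Trans. Inf. Theory}, vol.~20, no.~2, pp. 279--280, 1974.

\bibitem{G74}
R.~G. Gallager, ``Capacity and coding for degraded broadcast channels,'' \emph{Probl. Peredachi Inf.}, vol.~10, no.~3, pp. 3--14, 1974.

\bibitem{M79}
K.~Marton, ``A coding theorem for the discrete memoryless broadcast channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, no.~3, pp. 306--311, 1979.

\bibitem{GP80}
S.~I. Gelfand and M.~S. Pinsker, ``Capacity of a broadcast channel with one deterministic component,'' \emph{Probl. Inf. Transm.}, vol.~16, no.~1, pp. 17--25, 1980.

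\bibitem{HLL26}
M.~Huang, Y.~Liu, and Y.~Liu, ``Sub-optimality of Marton's inner bound for the two-receiver broadcast channel,'' 2026, arXiv:2608.19869.

\bibitem{YHD11}
J.~Yard, P.~Hayden, and I.~Devetak, ``Quantum broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~10, pp. 7147--7162, 2011, arXiv:quant-ph/0603098.

\bibitem{SW12}
I.~Savov and M.~M. Wilde, ``Classical codes for quantum broadcast channels,'' in \emph{Proc. IEEE ISIT}, 2012, pp. 721--725, arXiv:1111.3645.

\bibitem{RSW14}
J.~Radhakrishnan, P.~Sen, and N.~Warsi, ``One-shot Marton inner bound for classical-quantum broadcast channel,'' 2014, arXiv:1410.3248.

\bibitem{HM15}
C.~Hirche and C.~Morgan, ``An improved rate region for the classical-quantum broadcast channel,'' 2015, arXiv:1501.07417.

\bibitem{GW12}
S.~Guha and M.~M. Wilde, ``Polar coding to achieve the Holevo capacity of a pure-loss optical channel,'' in \emph{Proc. IEEE ISIT}, 2012, pp. 546--550.

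\bibitem{WDW17}
Q.~Wang, S.~Das, and M.~M. Wilde, ``Hadamard quantum broadcast channels,'' 2016, arXiv:1611.07651.

\bibitem{TBR20}
A.~Tikku, M.~Berta, and J.~M. Renes, ``Non-additivity in classical-quantum wiretap channels,'' 2020, arXiv:2002.06580.

\bibitem{C26}
Y.~Cao, ``Counterexamples to the tensorization property of strong data processing inequalities for quantum divergences,'' 2026, arXiv:2608.13204.

\bibitem{O26}
OpenAI, ``The entropy photon-number inequality,'' preprint, September 2026, \url{https://github.com/openai/math}.

\bibitem{GSE07}
S.~Guha, J.~H. Shapiro, and B.~I. Erkmen, ``Classical capacity of bosonic broadcast communication and a new minimum output entropy conjecture,'' 2007, arXiv:0706.3416.

\bibitem{BM26}
S.~Beigi and H.~Mehrabi, ``From qubit tensorization to Gaussian optimizers in bosonic systems,'' 2026, arXiv:2610.28902.

\bibitem{HR18}
C.~Hirche and D.~Reeb, ``Bounds on information combining with quantum side information,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~7, pp. 4739--4757, 2018.

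\bibitem{S59}
A.~J. Stam, ``Some inequalities satisfied by the quantities of information of Fisher and Shannon,'' \emph{Inf. Control}, vol.~2, no.~2, pp. 101--112, 1959.

\bibitem{KS14}
R.~K\"onig and G.~Smith, ``The entropy power inequality for quantum systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~3, pp. 1536--1548, 2014.

\bibitem{GWSV11}
D.~Guo, Y.~Wu, S.~Shamai, and S.~Verd\'u, ``Estimation in Gaussian noise: Properties of the minimum mean-square error,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~4, pp. 2371--2385, 2011.

\bibitem{P86}
D.~Petz, ``Quasi-entropies for finite quantum systems,'' \emph{Rep. Math. Phys.}, vol.~23, no.~1, pp. 57--65, 1986.

\bibitem{K86}
H.~Kosaki, ``Relative entropy of states: A variational expression,'' \emph{J. Operator Theory}, vol.~16, no.~2, pp. 335--348, 1986.

\bibitem{H98}
A.~S. Holevo, ``The capacity of the quantum channel with general signal states,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, no.~1, pp. 269--273, 1998.

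\bibitem{SW97}
B.~Schumacher and M.~D. Westmoreland, ``Sending classical information via noisy quantum channels,'' \emph{Phys. Rev. A}, vol.~56, pp. 131--138, 1997.

\bibitem{CDR19}
H.-C. Cheng, N.~Datta, and C.~Rouz\'e, ``Strong converse for classical-quantum degraded broadcast channels,'' 2019, arXiv:1905.00874.

\bibitem{AU80}
P.~M. Alberti and A.~Uhlmann, ``A problem relating to positive linear maps on matrix algebras,'' \emph{Rep. Math. Phys.}, vol.~18, no.~2, pp. 163--176, 1980.

\bibitem{W98}
W.~K. Wootters, ``Entanglement of formation of an arbitrary state of two qubits,'' \emph{Phys. Rev. Lett.}, vol.~80, pp. 2245--2248, 1998.

\end{thebibliography}

\end{document}
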